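# Characterization of Linear Discriminant Analysis among Regular Multiparameter Models by the Number of Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear discriminant analysis of $m$ populations in $\mathbb R^n$ generates at most $K(m,n)$ rankings, a sum of Stirling numbers. We prove a converse. Consider a smooth model with $n\ge2$ parameters. Assume that each likelihood function has compact upper level sets and a single stationary point, which is a non-degenerate maximum, and that the maximum likelihood estimator is a submersion onto the parameter space. If, for one $m\ge n+2$, no $m$ populations generate more than $K(m,n)$ rankings, then the model ranks all populations by linear discriminant functions of an $n$-dimensional statistic. If such a model is analytic on a connected $n$-dimensional sample space and is not linear, its maximal number of rankings exceeds $K(m,n)$, for large $m$, by at least a fixed proportion depending only on $n$. Applications concern exponential families, symmetric location families, norms and Riemannian distances.

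*Key Words and Phrases:* exponential family, ideal point model, linear discriminant analysis, paired comparison, ranking, Stirling numbers.

## 1 Introduction

Suppose that $m$ populations $\theta_1,\dots,\theta_m$ are taken from an $n$-parameter family of densities $f(x,\theta)$, and that each sample $x$ ranks them by likelihood. For normal populations with a common known covariance matrix, this is Fisher's linear discriminant analysis. Kamiya and Takemura (2002) determined which rankings then arise. They deduced that, for non-degenerate means, the number of rankings is

$$K(m,n)=\mathcal S^m_{m-n}+\mathcal S^m_{m-n+1}+\cdots+\mathcal S^m_m,$$

where $\mathcal S^m_k$ is the signless Stirling number of the first kind. This number goes back to Bennett and Hays (1960) and Good and Tideman (1977); see also Kamiya and Takemura (1997) and Zaslavsky (2002).

Write $u(x,\theta)=\log f(x,\theta)$. We may equally regard $u$ as the utility of object $\theta$ for individual $x$. Let $N(m)$ be the largest number of strict rankings generated by $m$ populations. Call the model *linear* if there are $\mathbb R^n$-valued maps $T,\xi$ and a real function $\psi$ such that, for every $x$,

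$$u(x,\cdot)\ \text{ is a strictly increasing function of }\ T(x)\cdot\xi(\cdot)-\psi(\cdot).\tag{1}$$

Exponential families and elliptical location families with decreasing generators are linear, and every linear model has $N(m)\le K(m,n)$.

Bennett and Hays proposed the count as a means of finding the dimension behind ranking data. One therefore wants to know whether it reflects the dimension alone or the special form of the model. Two questions present themselves: (Q-1) can another $n$-parameter model generate fewer rankings, and (Q-2) which models obey the same bound?

We answer both for $n\ge2$, under the regularity assumptions (A-1) and (A-2) of Section 3. Every such model has $N(m)\ge K(m,n)$, and **equality for a single $m\ge n+2$ forces the model to be linear** (Theorem 3.1). Thus a regular two-parameter model is linear as soon as no four populations generate more than 18 rankings. Linearity is also equivalent to the condition that any $n+1$ paired comparisons have a combination of outcomes which never occurs.

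For analytic models on a connected $n$-dimensional sample space there is also a gap (Theorem 3.2). When $n=2$, for instance, either $N(m)=K(m,2)$ for all $m\ge4$, or $\liminf N(m)/K(m,2)\ge65/64$.

Particular models were known to exceed the bound. Escoffier, Spanjaard and Tydrichová (2022) proved that $N(4)=19$ in the $\ell_1$ plane, and Skala (2009) found examples for non-Euclidean norms by computation. There are also theorems which start from flatness or convexity. Busemann (1955) characterized spaces of constant curvature by the flatness of their bisectors. Gilboa and Schmeidler (2003) and Kartik and Kleiner (2024) obtained linear representations from convexity conditions on a given linear space of data or types. In the other direction, Bregman divergences have flat bisectors (Boissonnat, Nielsen and Nock (2010)). In our problem no lines or geodesics are given, and the linear structure has to be recovered from a count.

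Our starting point is the finding of Kamiya and Takemura (2002) that a ranking and its reverse both arise only when their regions are unbounded. Populations which are tied at one sample can be perturbed in two opposite ways. Each perturbation already produces $K(m,n)$ rankings near that sample, and only the unbounded rankings are common to both. If the bound holds, every other sample is confined to these. This yields a system of differential equations, which we integrate.

Section 2 contains two lemmas on orderings of points. The main theorems are proved in Section 3. Section 4 treats location families and distances, and Section 5 discusses the assumptions. The integration is carried out in the Appendix.

## 2 Preliminaries

Except in Section 5, we assume $n\ge2$ and $m\ge n+2$. Smooth means $C^\infty$.

Points $\nu_1,\dots,\nu_m\in\mathbb R^d$ are *non-degenerate* if, for every forest on $\{1,\dots,m\}$ with at most $d$ edges, the differences $\nu_i-\nu_j$ along the edges are linearly independent. Linear functions put such points in exactly

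$$c(m,d)=2(\mathcal S^m_{m-d+1}+\mathcal S^m_{m-d+3}+\cdots)$$

strict orders (Cover (1967); Kamiya and Takemura (2002), Proposition 3.1).

Given $p_1,\dots,p_m\in\mathbb R^n$ and $h\in\mathbb R^m$, let $P(h)$ be the set of strict rankings of the numbers $p_i\cdot z+h_i$ as $z$ ranges over $\mathbb R^n$. The next lemma is Kamiya and Takemura's counting argument, with arbitrary $h$.

**Lemma 2.1.** *We always have $|P(h)|\le K(m,n)$. If the $p_i$ are non-degenerate, then $|P(h)|=|P(-h)|=K(m,n)$ for almost all $h$.*

**Proof.** Let the $p_i$ be non-degenerate. For $h$ outside finitely many hyperplanes, so are the points $(p_i,h_i)\in\mathbb R^{n+1}$. The rankings in $P(-h)$ are the reverses of those in $P(h)$. The union of the two sets consists of the orderings of the $(p_i,h_i)$ by linear functions. Their intersection consists of the orderings of the $p_i$ by linear functions: add the two vectors $z$ for one inclusion, and take $z$ large for the other. Hence

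$$2|P(h)|=c(m,n+1)+c(m,n)=2K(m,n).$$

The general bound follows because strict rankings survive small perturbations. **Q.E.D.**

We say that numbers $\varphi_1,\dots,\varphi_m$ are *consistent with* $p_1,\dots,p_m$ if some $w$ satisfies $w\cdot p_i>w\cdot p_j$ whenever $\varphi_i>\varphi_j$. By Gordan's theorem, this fails exactly when $0$ is a convex combination of the differences $p_i-p_j$ with $\varphi_i>\varphi_j$.

An *oval* is the boundary of a compact, strictly convex body in $\mathbb R^n$. No three of its points are collinear, and no open piece of it lies in a hyperplane. To preserve non-degeneracy, a new point has only to avoid finitely many proper affine subspaces. So non-degenerate tuples are dense on an oval, and each can be extended by further points of the oval.

We shall use Kirchberger's theorem: two finite sets in $\mathbb R^n$ can be strictly separated by a hyperplane if this is possible within every set of at most $n+2$ of their points (see Barvinok (2002)).

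**Lemma 2.2.** *Let $\varphi$ be continuous on an oval $\Sigma$. Suppose that its values on each non-degenerate $(n+2)$-tuple are consistent with that tuple. Then there is a $w\ne0$ such that $\varphi(p)>\varphi(p')$ implies $w\cdot p>w\cdot p'$ for all $p,p'\in\Sigma$.*

**Proof.** We may assume that $\varphi$ is not constant. Call $c\in(\min\varphi,\max\varphi)$ *ordinary* if $\{\varphi=c\}$ has empty interior in $\Sigma$. All but countably many $c$ in this interval are ordinary.

For ordinary $c$, choose a dense sequence in $\{\varphi\neq c\}$ whose initial segments are non-degenerate. Apply Kirchberger's theorem to these segments and pass to a limit. We obtain a hyperplane $w_c\cdot p=s_c$, with $|w_c|=1$, which has $\{\varphi>c\}$ weakly above it and $\{\varphi<c\}$ weakly below it. Both open caps are non-empty, so the slice $\Sigma_c$ cut from $\Sigma$ spans the hyperplane. Each point of $\Sigma_c$ is a limit of points of either cap, hence of points with $\varphi>c$ and of points with $\varphi<c$. Thus $\varphi=c$ on $\Sigma_c$, and $\varphi$ takes all values close to $c$ in any neighborhood of any point of $\Sigma_c$.

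Suppose that $c>c'$ are ordinary and that $w_c,w_{c'}$ are not parallel. Take affinely independent $p_1,\dots,p_n\in\Sigma_c$, and take $p_{n+1},p_{n+2}\in\Sigma_{c'}$ with $w_c\cdot(p_{n+1}-p_{n+2})\ne0$. Up to scale, these points have a unique relation $\sum v_ip_i=0$ with $\sum v_i=0$.

Put $V_k=v_1+\cdots+v_k$. The vectors $p_2-p_1,\dots,p_n-p_1,p_{n+2}-p_{n+1}$ are independent, so $V_n\ne0$, and we may assume $V_n<0$. Number each of the two groups in increasing order of $v_i$. Then $V_k$ is convex in $k$ within each group, so $V_1,\dots,V_{n+1}$ are all negative.

This remains true after a small move of the points. Move them so that $\varphi(p_1)>\cdots>\varphi(p_{n+2})$ and they are non-degenerate. The relation

$$\sum_{k=1}^{n+1}(-V_k)(p_k-p_{k+1})=0$$

now contradicts consistency.

Hence all $w_c$ are parallel. They are equal, since each puts a maximum point of $\varphi$ above a minimum point. Given $\varphi(p)>\varphi(p')$, choose an ordinary $c$ between these values. Then $w_c\cdot p>s_c>w_c\cdot p'$. **Q.E.D.**

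## 3 Main results

Let the sample space $X$ be a smooth manifold of any dimension, and let $\Theta$ be a connected smooth $n$-manifold. Let $u:X\times\Theta\to\mathbb R$ be smooth, and write $u_y=u(y,\cdot)$.

**Assumptions.**

*(A-1) Each $u_y$ has exactly one stationary point $\hat\theta(y)$, its Hessian there is negative definite, and all sets $\{\theta:u_y(\theta)\ge u_y(\theta')\}$ are compact.*

*(A-2) Each point of $\Theta$ has a neighborhood on which $\hat\theta:X\to\Theta$ has a smooth right inverse.*

Assumption (A-2) holds when $\hat\theta$ is a surjective submersion.

A level set of $u_y$ below the maximum is called a *contour*. By (A-1) and the gradient flow, the contours are spheres bounding balls which exhaust $\Theta$. In particular, contours are connected and $\Theta$ is simply connected. Subtracting a function of $y$, we assume $\max u_y=0$.

Fix $\theta_0\in\Theta$ and a right inverse $s$ on a coordinate neighborhood of it. For $x$ in this neighborhood we identify $x$ with the sample $s(x)$. The letter $y$ continues to denote an arbitrary sample. Put

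$$p=p(x,\theta)=\nabla_xu(x,\theta)\in\mathbb R^n.$$

Both gradients of $u$ vanish at $x=\theta$, so the mixed Hessian there is minus the Hessian in $\theta$. Thus $p$ can replace $\theta$ as a coordinate near $x$, and $u$ has a non-degenerate maximum at $p=0$.

Consequently there are a ball $B$ about $\theta_0$ and an $r_0>0$ with the following property. For $x\in B$, the map $\theta\mapsto p$ is a diffeomorphism on $\{u_x>-r_0\}$, and it takes each contour $L(x,r)=\{u_x=r\}$ with $-r_0<r<0$ onto a smooth oval $\Sigma(x,r)$ surrounding $0$. We call these contours *small*.

Finally, $k$ paired comparisons $(\theta_e,\theta'_e)$ are *free* if the differences $u_y(\theta_e)-u_y(\theta'_e)$ take all $2^k$ combinations of strict signs as $y$ varies.

We proceed through five statements.

*(I) Let $\theta_1,\dots,\theta_m$ lie on a small contour $L(x,r)$, with non-degenerate $p_i=p(x,\theta_i)$. Suppose there are $M\ge0$ samples $y_\nu$ such that, for each $\nu$, the values $u(y_\nu,\theta_i)$ are not consistent with the $p_i$. Suppose also that any two of these samples put some pair of the populations in opposite strict orders. Then $N(m)\ge K(m,n)+M/2$.*

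**Proof of (I).** Take $h$ as in Lemma 2.1. Since $u_x$ is not stationary at $\theta_i$, there are points $\theta_i^\pm$ within $O(\varepsilon)$ of $\theta_i$ with $u(x,\theta_i^\pm)=r\pm\varepsilon h_i$. For fixed $z$,

$$u(x+\varepsilon z,\theta_i^\pm)=r+\varepsilon(p_i\cdot z\pm h_i)+o(\varepsilon).\tag{2}$$

So, for small $\varepsilon$, the populations $\theta_i^\pm$ generate all of $P(\pm h)$, and the strict comparisons made by the $y_\nu$ are unchanged. No $u_y$ is constant on an open set. A further small move therefore removes all ties at the $y_\nu$ and keeps these properties.

For each sign, the samples $y_\nu$ now give $M$ distinct rankings $\pi_\nu^\pm$. Suppose that $\pi_\nu^+\in P(h)$ and $\pi_\nu^-\in P(-h)$, realized at $z^+$ and $z^-$. Then $w=z^++z^-$ shows that the original values at $y_\nu$ were consistent, a contradiction. Hence, for one of the signs, at least $M/2$ of the rankings are additional. **Q.E.D.**

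*(II) Suppose that $N(m)=K(m,n)$ for some $m$, or that no $n+1$ paired comparisons are free. Then for every small contour $L(x,r)$ and every $y\in X$ there is a $w\neq0$ such that*

$$u_y(\theta)>u_y(\theta')\ \Longrightarrow\ w\cdot p(x,\theta)>w\cdot p(x,\theta'),\qquad\theta,\theta'\in L(x,r).\tag{3}$$

**Proof of (II).** Otherwise Lemma 2.2 gives $n+2$ populations on the contour whose $p_i$ are non-degenerate and whose values $\varphi_i=u_y(\theta_i)$ are not consistent with them. Extend them to $m$ populations and apply (I) with $M=1$. This gives $N(m)>K(m,n)$ for every $m$.

We must also find $n+1$ free comparisons. By the theorems of Gordan and Carathéodory, there is a relation $\sum_ec_e(p_i-p_j)=0$, with all $c_e>0$, over at most $n+1$ pairs $e=(i,j)$ having $\varphi_i>\varphi_j$. These pairs form a tree on the $n+2$ indices. Indeed, otherwise their graph has a spanning forest with at most $n$ edges. Non-degeneracy then makes the total coefficient of every $p_i$ zero, contradicting $\sum c_e(\varphi_i-\varphi_j)>0$.

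We can therefore choose $h$ with $h_i-h_j=-1$ on all these pairs. The image of $z\mapsto((p_i-p_j)\cdot z-1)_e$ is the hyperplane $\sum c_et_e=-\sum c_e$ in $\mathbb R^{n+1}$. It meets every open orthant except the positive one. By (2), the corresponding outcomes all occur near $x$ for the populations $\theta_i^+$. The sample $y$ supplies the remaining outcome. **Q.E.D.**

Fix a small contour $L(x,r)$ and $w\ne0$. A *slice* is a subset of the contour given by $w\cdot p=\text{const}$. Let $\theta_1,\dots,\theta_n$ lie in one slice and have affinely independent $p_i$. The equations $u(\cdot,\theta_1)=\cdots=u(\cdot,\theta_n)$ then define a smooth curve $\gamma$ with $\gamma(0)=x$ and $\gamma'(0)=w$. Consider the following condition.

**(T)** *For all such data, and any $\theta,\theta'$ lying together in a slice, $u(\gamma(t),\theta)=u(\gamma(t),\theta')$ for all $t$ near $0$.*

The slice containing $\theta,\theta'$ may differ from the one containing the $\theta_i$.

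*(III) The conclusion of (II) implies (T).*

**Proof of (III).** On the contour we have

$$u(\gamma(t),\cdot)=r+t\,(w\cdot p+O(t)),\tag{4}$$

and the estimate also holds for first derivatives. A slice containing two points is transversal to the oval. So, for small $t\ne0$, the restriction (4) is not stationary at any $\theta_i$.

Let $w_t$ be the vector in (3) for $y=\gamma(t)$. Arbitrarily near $\theta_i$ there are points of the contour which $y$ ranks above $\theta_j$. Hence $w_t\cdot p_i\ge w_t\cdot p_j$ for all $i,j$, and $w_t$ is parallel to $w$. Now (3) excludes a strict comparison between $\theta$ and $\theta'$. **Q.E.D.**

Kamiya and Takemura lift a mean $\mu$ to $(\mu,-\|\mu\|^2/2)$. We have to construct the counterpart of this map. Call a smooth immersion $\eta$ of an open set $W\subset\Theta$ into $\mathbb R^{n+1}$ a *lifting* if its second fundamental form is definite. Let $E$ be the space of functions $\sigma\cdot\eta+\text{const}$ with $\sigma\in\mathbb R^{n+1}$.

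For $\sigma\ne0$, every stationary point of such a function is a strict local extremum. Also, the Gauss map of $\eta$ is a local diffeomorphism. So if $\ell_1,\ell_2\in E$ have independent coefficient vectors, then $d\ell_1,d\ell_2$ are independent off a curve, and hence on a dense set.

We say that $\eta$ *represents* $y$ if some $\ell\in E$ satisfies $d\ell=\kappa\,du_y$ on $W\setminus\{\hat\theta(y)\}$ for a positive function $\kappa$.

**Proposition 3.1.** *Suppose (T) holds. Then there are a ball $W\subset B$ about $\theta_0$ and a lifting $\eta$ of $W$ which represents every $x\in W$. On each small contour $L(x,r)\subset W$ with $x\in W$, the vector $p$ is an affine function of $\eta$.*

The proof is deferred to the Appendix. The proposition concerns nearby samples only, and the next statement extends it to all samples.

*(IV) If the conclusion of (II) holds, the lifting in Proposition 3.1 represents every $y\in X$.*

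**Proof of (IV).** Put $\varphi=u_y$ and fix $\theta_1\in W\setminus\{\hat\theta(y)\}$. After an affine change in $\mathbb R^{n+1}$, there are coordinates $\zeta$ centered at $\theta_1$ in which

$$\eta=(\zeta,\rho(\zeta)),\qquad\rho(\zeta)=|\zeta|^2/2+O(|\zeta|^3).$$

Suppose that for $k=2$ or $3$ we have an expansion

$$G(\varphi)=\ell+C(\zeta)+O(|\zeta|^{k+1}),\tag{5}$$

where $G'>0$, $\ell\in E$, $\ell(0)=0$, $a=\nabla\ell(0)\ne0$, and $C$ is a form of degree $k$. For $k=2$, Taylor's formula provides one.

Fix $q_0\in\mathbb R^n$. Let $L_\varepsilon$ be the hypersurface near $0$ on which $\rho$ exceeds its tangent plane at $\varepsilon q_0$ by $\varepsilon^2/2$. By Proposition 3.1 it is a small contour, and $p$ is affine in $\zeta$ on it. As $\varepsilon\to0$, the set $L_\varepsilon/\varepsilon$ converges smoothly to the unit sphere $S$ about $q_0$. On $L_\varepsilon$ we have $\ell=a_\varepsilon\cdot\zeta+\text{const}$, with $a_\varepsilon\to a$.

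By (3), there is a $w_\varepsilon$ such that $\varphi(\zeta)>\varphi(\zeta')$ implies $w_\varepsilon\cdot\zeta>w_\varepsilon\cdot\zeta'$ on $L_\varepsilon$. The direction of $w_\varepsilon$ tends to that of $a$, because the chords of $S$ have all directions. So we may scale it to

$$w_\varepsilon=a_\varepsilon+\varepsilon^{k-1}b_\varepsilon,\qquad b_\varepsilon\perp a.$$

Let $q,q'\in S$ be distinct, with $a\cdot q=a\cdot q'$. By transversality they are limits of points $q_\varepsilon,q'_\varepsilon\in L_\varepsilon/\varepsilon$ with $w_\varepsilon\cdot q_\varepsilon=w_\varepsilon\cdot q_\varepsilon'$. Then $\varphi(\varepsilon q_\varepsilon)=\varphi(\varepsilon q'_\varepsilon)$, and (5) gives

$$b_\varepsilon\cdot(q_\varepsilon-q'_\varepsilon)=C(q)-C(q')+o(1).$$

The chords $q-q'$ span $a^\perp$, so $b_\varepsilon$ has a limit $b$. For every unit vector $e\perp a$ we obtain

$$\frac{C(z+te)-C(z-te)}{2t}=b\cdot e,\qquad z\in q_0+e^\perp,\quad t^2=1-|z-q_0|^2>0.\tag{6}$$

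For $k=2$, equation (6) says that the linear form $\partial_eC$ vanishes on $e^\perp$. Thus every $e\perp a$ is an eigenvector of $C$, and $C=\lambda|\zeta|^2/2+\alpha(a\cdot\zeta)^2$. Replacing $\ell$ by $\ell+\lambda\rho$ and $G$ by $G-\alpha G^2$, we obtain (5) with $k=3$.

For $k=3$, equation (6) says that $\partial_eC(z)-C(e)|z-q_0|^2$ is constant on $q_0+e^\perp$. Using two different centers $q_0\in e^\perp$, we find $C(e)=0$. So $\partial_eC$ is constant on each hyperplane orthogonal to $e$. The constant is zero, since $\partial_eC(se)=3s^2C(e)$. Hence $C$ is a multiple of $(a\cdot\zeta)^3$, and another change of $G$ gives

$$G(\varphi)=\ell+O(|\zeta|^4).\tag{7}$$

For $\theta\in W\setminus\{\hat\theta(y)\}$, let $\sigma(\theta)$ be the vector $\sigma$ for which $\varphi-\sigma\cdot\eta$ is stationary at $\theta$ and its Hessian there has trace zero on $\ker d\varphi$. The trace is taken in the original coordinates of $W$. The first requirement determines $\sigma$ up to a normal vector, and the second then fixes it, by definiteness.

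This vector depends smoothly on $\theta$ and on the first two derivatives of $\varphi$. It is multiplied by $G'(\varphi)$ when $\varphi$ is replaced by $G(\varphi)$, and it is constant for functions in $E$. Therefore (7) gives $G'(\varphi)\sigma=\text{const}+O(|\zeta|^2)$, so $\sigma/|\sigma|$ has derivative zero at $\theta_1$. Since $\theta_1$ is arbitrary and $W\setminus\{\hat\theta(y)\}$ is connected, $\sigma/|\sigma|$ is constant. As $d\varphi=\sigma\cdot d\eta$, the lifting represents $y$. **Q.E.D.**

*(V) If every point of $\Theta$ has a neighborhood with a lifting that represents all samples, then the model is linear.*

**Proof of (V).** We first show that two such liftings $\eta,\eta'$ differ locally by an affine map. Work on a ball on which both Gauss maps into projective space are injective.

Given $\theta_1$, choose $\theta_2,\theta_3$ so that the three points are distinct and their $\eta$-normals lie in a plane. For each $i$ take a sample whose maximum is at $\theta_i$, and let $\ell_i\in E$ and $\ell_i'\in E'$ represent it. These functions increase along the gradient lines leading to $\theta_i$, so they are stationary there. Thus $d\ell_3=a\,d\ell_1+b\,d\ell_2$ with $ab\ne0$. Also $d\ell_i'=\kappa_i\,d\ell_i$ off $\theta_i$, with $\kappa_i>0$.

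The function $a\ell'_1/\kappa_1(\theta_3)+b\ell_2'/\kappa_2(\theta_3)$ is non-constant and stationary at $\theta_3$. So $d\ell_3'=a'd\ell_1'+b'd\ell_2'$ with $a'b'\neq0$. That is,

$$a'\kappa_1\,d\ell_1+b'\kappa_2\,d\ell_2=\kappa_3(a\,d\ell_1+b\,d\ell_2).\tag{8}$$

On the dense set where $d\ell_1,d\ell_2$ are independent, we get $a'\kappa_1/a=b'\kappa_2/b$. But $d\kappa_i$ is parallel to $d\ell_i$, because $\kappa_i\,d\ell_i$ is closed. Hence $d\kappa_1=0$, and $\ell_1'\in E$. As $\theta_1$ varies, the functions $\ell'_1$ and the constants span $E'$. Therefore $E'=E$.

The affine map relating two liftings is locally unique, and $\Theta$ is simply connected. So the local liftings can be adjusted to form a single lifting $\eta$ of $\Theta$. For each $y$, the direction of the coefficient vector representing $y$ is locally unique, and hence is a constant unit vector $\tau(y)$. Since contours are connected, $\tau(y)\cdot\eta$ is a strictly increasing function of $u_y$. In particular, $\eta$ is injective. The vector $\tau(y)$ is the unit normal at $\hat\theta(y)$ for which the Hessian is negative definite, so these vectors fill an open subset of the sphere.

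Let $\theta_k$ leave every compact set, and let $e$ be a limit of the unit vectors along $\eta(\theta_k)-\eta(\theta_0)$. By (A-1), each sample eventually ranks $\theta_k$ below $\theta_0$. Hence $\tau(y)\cdot e\le0$ for all $y$, and openness makes the inequality strict. Rotate so that $e=(0,\dots,0,-1)$, write $\eta=(\xi,-\psi)$, and rescale $\tau(y)$ to $(T(y),1)$. This is (1). **Q.E.D.**

We collect these results in the following theorem.

**Theorem 3.1.** *Let $n\ge2$, and let the smooth model $u$ satisfy (A-1) and (A-2). Then $N(m)\ge K(m,n)$ for all $m\ge n+2$, and the following are equivalent:*

*(a) $N(m)=K(m,n)$ for some $m\ge n+2$.*

*(b) $N(m)=K(m,n)$ for all $m\ge n+2$.*

*(c) No $n+1$ paired comparisons are free.*

*(d) The model is linear.*

*When they hold, we can take $(\xi,-\psi)$ in (1) to be a lifting, $\xi$ to be a diffeomorphism onto an open set, and $T=T_0\circ\hat\theta$, where $T_0$ is a diffeomorphism of $\Theta$ onto an open convex subset of $\mathbb R^n$.*

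**Proof.** The inequality is (I) with $M=0$. By (II)–(V) and Proposition 3.1, each of (a) and (c) implies (d). Lemma 2.1 shows that (d) implies (b), and hence (a). Also (d) implies (c), since $n+1$ hyperplanes cut $\mathbb R^n$ into fewer than $2^{n+1}$ regions.

Consider the maps constructed in (V). The vector $e$ is nowhere tangent to $\eta$, so $\xi$ is a local diffeomorphism. It is injective, because two populations with the same $\xi$ are compared in the same way by all samples. The map $T_0$ is the Gauss map in an affine chart, and it is injective because $T(y)$ determines $\hat\theta(y)$.

Finally, a convex combination of two functions $T(y)\cdot\xi-\psi$ is, outside a compact set, smaller than at $\theta_0$. It therefore has a maximum point, at which its coefficient vector is normal to $\eta$. So the image of $T_0$ is convex. **Q.E.D.**

**Remark 3.1.** *The dimension of $X$ is arbitrary. Thus (a) implies that a sample affects the rankings only through its maximum likelihood estimate.*

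With two observations, the arbitrary increasing function in (1) becomes affine. We obtain a counterpart of the Pitman–Koopman–Darmois theorem (Koopman (1936)) in which a count replaces the hypothesis of sufficiency.

**Corollary 3.1.** *Let $f(x,\theta)$ be a smooth positive density with $n\ge2$ parameters. Suppose that the log likelihoods of one observation and of two independent observations satisfy (A-1) and (A-2). Then the model for two observations satisfies (a) if and only if*

$$\log f(x,\theta)=c(x)+\kappa(x)\{T(x)\cdot\xi(\theta)-\psi(\theta)\}$$

*with $\kappa>0$ and with $T,\xi$ taking values in $\mathbb R^n$.*

**Proof.** The displayed form makes the model for two observations linear.

Conversely, apply Theorem 3.1 to that model. Given $x_1$, choose $x_2$ with a different estimate. The samples $(x_i,x_i)$ give $d\log f(x_i,\cdot)=\kappa_i\,d\ell_i$ off $\hat\theta(x_i)$, with $\ell_i=T(x_i,x_i)\cdot\xi-\psi$ and $\kappa_i>0$. The estimate $\theta_3$ from $(x_1,x_2)$ differs from both $\hat\theta(x_i)$. The function $\kappa_1(\theta_3)\ell_1+\kappa_2(\theta_3)\ell_2$ is stationary there, so it represents $(x_1,x_2)$. This yields (8) with $a'=b'=1$. As before, $\kappa_1$ is constant in $\theta$. **Q.E.D.**

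Next we show that an analytic model cannot exceed the bound only slightly.

**Theorem 3.2.** *In addition to the assumptions of Theorem 3.1, let $X$, $\Theta$ and $u$ be real analytic, with $X$ connected and of dimension $n$. If the model is not linear, then*

$$\liminf_{m\to\infty}\frac{N(m)}{K(m,n)}\ \ge\ 1+\frac{2^{n-1}\,n!}{(n+2)^{2n}}.$$

**Proof.** Suppose first that (T) holds near every $\theta_0$, and take $W,\eta$ from Proposition 3.1. The equations

$$du_y(\theta)\wedge(\sigma\cdot d\eta(\theta))=0,\qquad\theta\in W,$$

are linear in $\sigma$, with coefficients analytic in $y$. They have a non-zero solution for $y$ in the open set $s(W)$. All minors of order $n+1$ therefore vanish on $X$, and there is a non-zero solution for every $y$. The function $\sigma\cdot\eta$ is locally constant on the contours of $u_y$. It has no stationary point on them, since such a point would be a strict extremum. So one of $\pm\sigma\cdot\eta$ represents $y$, and (V) makes the model linear.

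Hence (T) fails for some $L=L(x,r)$, $w$, $\theta_1,\dots,\theta_n$ and $\theta,\theta'$. Choose a curve $\theta'(\lambda)$ on $L$ with $\theta'(0)=\theta'$, along which $w\cdot p$ increases at unit speed. Then

$$u(\gamma(t),\theta'(\lambda))-u(\gamma(t),\theta)=t\,g(t,\lambda),\qquad g(0,\lambda)=\lambda,$$

with $g$ smooth. Near the origin, $g=0$ is a graph $\lambda=\lambda(t)$. Since (T) fails, there are arbitrarily small $t\ne0$ with $\lambda'(t)\ne0$.

Fix such a $t$, and put $y=\gamma(t)$, $\theta_{n+1}=\theta$ and $\theta_{n+2}=\theta'(\lambda(t))$. The $n$ pairs

$$(2,1),\ \dots,\ (n,1),\ (n+2,n+1)$$

are tied at $y$. The gradients at $y$ of the corresponding differences of $u$ are independent. Indeed, the first $n-1$ are independent and orthogonal to $\gamma'(t)$, while the last has inner product $t\,\partial_tg\ne0$ with $\gamma'(t)$. By (4), the restriction of $u_y$ to $L$ is not stationary at any of the $n+2$ points.

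Put $k=\lfloor m/(n+2)\rfloor$. Replace each $\theta_i$ by at least $k$ nearby points $\theta_{ij}\in L$, using $m$ points in all, with $u_y(\theta_{ij})=u_y(\theta_i)+\varepsilon c_{ij}$ for generic constants $c_{ij}$. For each of the $n$ pairs $e=(i,i')$,

$$u(y+\varepsilon z,\theta_{ij})-u(y+\varepsilon z,\theta_{i'j'})=\varepsilon(z_e+c_{ij}-c_{i'j'})+o(\varepsilon),$$

where the $z_e$ are independent linear forms in $z$. Each $z_e$ has at least $k^2$ distinct thresholds. For small $\varepsilon$ we thus obtain $k^{2n}$ samples, any two of which order some pair oppositely.

Move the populations slightly on $L$ to make their vectors $p(x,\theta_{ij})$ non-degenerate. At most $c(m,n)$ of the samples are consistent with these vectors, since different samples would require different linear orderings. By (I),

$$N(m)\ge K(m,n)+\tfrac12\{k^{2n}-c(m,n)\}.$$

Now use $\mathcal S^m_{m-j}\sim m^{2j}/(2^jj!)$ for fixed $j$. **Q.E.D.**

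## 4 Location families and distances

We now take $X=\Theta$ and identify the models attaining $K(m,n)$ in three familiar classes. Equality means $N(m)=K(m,n)$ for some $m\ge n+2$, and $n\ge2$ as before.

**Theorem 4.1.** *Let $u(x,\theta)=F(x-\theta)$ satisfy (A-1), where $F$ is smooth and even on $\mathbb R^n$. Equality holds if and only if $F$ is a decreasing function of a positive definite quadratic form.*

**Proof.** Such an $F$ clearly gives a linear model.

Conversely, $\hat\theta(x)=x$, so Theorem 3.1 applies. Each bisector $\{x:u(x,\theta)=u(x,\theta')\}$ is the preimage under $T$ of a hyperplane. It is therefore a connected closed hypersurface, determined by its tangent plane at any one point.

The point reflection about $x$ permutes the bisectors and fixes all tangent planes at $x$. So it preserves each bisector $H$ through $x$. Thus, for $x,y\in H$, the tangent planes of $H$ at $y$ and $2x-y$ are parallel. As $x$ varies near $y$, the point $2x-y$ covers a neighborhood of $y$ in $H$. Hence $H$ is a hyperplane in the original coordinates.

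Let $H_a$ be the bisector of $a$ and $-a$, which passes through $0$. The bisectors of consecutive terms of $-ka,(2-k)a,\dots,ka$ are translates of $H_a$. On some half-space parallel to $H_a$, the point $ka$ is therefore preferred to $-ka$. It follows that $H_{ka}=H_a$ for all positive integers $k$, and so for all positive rationals. By continuity, $F(z+ta)=F(z-ta)$ for all $z\in H_a$ and $t\in\mathbb R$.

Thus, for every $a\ne0$, the function $F$ is invariant under a linear reflection reversing $a$. These reflections preserve the Hessian of $F$ at $0$, and so they generate its orthogonal group. Hence $F$ is a function of this quadratic form, and (A-1) makes it monotone. **Q.E.D.**

For example, two independent standard logistic components give

$$F(z)=\text{const}-|z|^2/4+(z_1^4+z_2^4)/96+\cdots,$$

which is not a function of $|z|$. So some four such populations generate at least 19 rankings, and $\liminf N(m)/K(m,2)\ge65/64$.

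The square of a non-Euclidean norm is not smooth at the origin, but statements (I) and (II) still suffice for the next result. It covers the Minkowski metrics $\ell_q$ with $1<q<\infty$.

**Theorem 4.2.** *Let $u(x,\theta)=-\|x-\theta\|$ for a strictly convex norm on $\mathbb R^n$ which is $C^1$ off the origin. Then $N(m)\ge K(m,n)$, and equality holds if and only if the norm comes from an inner product.*

**Proof.** Take $x=0$, and let $L$ be the unit sphere. Then $p(\theta)$ is the gradient of the norm at $\theta$. It maps $L$ homeomorphically onto the dual unit sphere, which is an oval. Apart from this, the proofs of (I) and (II) need only that $u$ is continuous, that it is $C^1$ near $\{x\}\times L$ with $du_x\neq0$, and that no $u_y$ is constant on an open set. So the inequality holds, and equality implies (3).

A sample $y\ne0$ strictly prefers $y/\|y\|$ to all other points of $L$, while $w\cdot p$ is largest at $w/\|w\|$. Hence the vector $w$ in (3) is a positive multiple of $y$. Apply (3) to $\theta$ and $-\theta$. We find that $\|y-\theta\|=\|y+\theta\|$ whenever $y\cdot p(\theta)=0$.

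Thus each direction is reversed by an isometric linear reflection. The compact group of linear isometries preserves an inner product, and these reflections generate its orthogonal group. So the norm is Euclidean. The converse follows from Lemma 2.1. **Q.E.D.**

**Theorem 4.3.** *Let $u=-d^2$, where $d$ is the distance on a complete, simply connected Riemannian $n$-manifold of non-positive curvature. Equality holds if and only if the curvature is constant.*

**Proof.** Assumptions (A-1) and (A-2) hold with $\hat\theta(x)=x$. For $x\neq y$, the differentials $du_x$ and $du_y$ are dependent exactly on the geodesic through $x$ and $y$.

Under equality, Theorem 3.1 shows that $du_x$ is proportional to $(T(x)-T(\theta))\cdot d\xi$. So $du_x$ and $du_y$ are dependent exactly when $T(\theta)$ lies on the line through $T(x)$ and $T(y)$. Thus the diffeomorphism $T$ takes geodesics to lines. By Beltrami's theorem, a Riemannian metric admitting such a map has constant curvature (see Busemann (1955)).

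Conversely, the Euclidean model is linear. So is the hyperbolic one: in hyperboloid coordinates, $-\cosh d(x,\theta)=\sum_{i=1}^nx_i\theta_i-x_0\theta_0$, and we may divide by $x_0>0$. **Q.E.D.**

## 5 Concluding remarks

The restriction $n\ge2$ cannot be removed. Let

$$u(x,\theta)=-(x-\theta)^2/2+\varepsilon\chi(x,\theta),$$

where $\chi$ is smooth, equals 1 at $(3,6)$, and vanishes beyond distance $1/4$ from that point. For small $\varepsilon>0$, assumptions (A-1) and (A-2) hold and $\partial_x\partial_\theta u>0$. Each pair then changes order at most once, so $N(m)\le K(m,1)$.

If this model were linear, the points $P_i=(\xi(i),\psi(i))$, $0\le i\le6$, would be in strictly convex position. Chords with equal index sums would be parallel, except that $P_0P_6$ would not be parallel to $P_1P_5$. Now use the group law on the conic through $P_0,\dots,P_4$, in which parallel chords have equal sums. The parallelisms make $P_0,\dots,P_4$ an arithmetic progression, and force $P_5$ and $P_6$ to be its next terms. Hence $P_0P_6\parallel P_1P_5$, a contradiction.

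We have not proved Theorem 3.2 for models that are merely smooth, and we do not know its best constant. Assumption (A-1) also excludes compact parameter spaces. It would be interesting to know whether the count for spherical discriminant analysis (Kamiya and Takemura (2000)) characterizes that model in the same way.

## 6 Appendix

Here we establish Proposition 3.1. From now on, $p_1,\dots,p_n$ denote the coordinates of $p$, and subscripts $i,j,l$ on $u$ and $v$ denote derivatives in $x$. Let $H$ be the Hessian of $u$ in $x$, regarded for fixed $x$ as a function of $p$.

**Step 1: a relation between Hessians.** Fix $x,r,w$, and take the curve $\gamma$ defined by $n$ points of the slice $w\cdot p=0$. Differentiating the identity in (T) twice gives

$$H(p)(w,w)-H(p')(w,w)=b\cdot(p-p')\tag{9}$$

for all $p,p'\in\Sigma(x,r)$ with $w\cdot p=w\cdot p'$. Here $b=b(x,w,r)$ is the component of $-\gamma''(0)$ orthogonal to $w$. Equation (9) for $n$ affinely independent points of any one slice, together with $b\perp w$, determines $b$. In particular, $b$ is smooth.

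Take $n$ such points in each of two slices $w\cdot p=s_1$ and $w\cdot p=s_2$. By (T), each group remains tied along $\gamma$, at a level $r_j(t)=r+ts_j+O(t^2)$. Differentiate these ties twice at time $t$. For both $j=1$ and $j=2$, the vector $b(\gamma(t),\gamma'(t),r_j(t))$ is then the component of $-\gamma''(t)$ orthogonal to $\gamma'(t)$. Subtracting, dividing by $t$ and letting $t\to0$, we get $(s_1-s_2)\,\partial_rb=0$. So $b$ does not depend on $r$.

Expand $H(p)=H(0)+\sum_l\Gamma^lp_l+O(|p|^2)$, where the symmetric matrices $\Gamma^l$ are smooth in $x\in B$. Apply (9) to the chord through $0$ in a direction $e\perp w$, and let $r\to0$. We obtain $b\cdot e=\sum_l\Gamma^l(w,w)e_l$. Therefore $Q(p)=H(p)-\sum_l\Gamma^lp_l$ satisfies

$$Q(p)(w,w)=Q(p')(w,w)\quad\text{whenever }p,p'\in\Sigma(x,r),\ \ w\cdot p=w\cdot p'.\tag{10}$$

**Step 2: a differential equation.** On $\mathbb R^{n+1}$, with coordinates $(w,s)$, put $\lambda_p=s-w\cdot p$. Regard $Q(p)$ as a quadratic form on the hyperplane $\Pi_p=\{\lambda_p=0\}$. By (10), these forms agree on pairwise intersections. We claim that they are restrictions of one quadratic form $\tilde Q$.

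Choose three points $a,a',a''$ of the oval, and extend $Q(a)$ arbitrarily. Adding $\lambda_a$ times a linear form, we match $Q(a')$ as well. Adding a multiple of $\lambda_a\lambda_{a'}$, we also match $Q(a'')$. For any other $p$, the difference between $Q(p)$ and the resulting form vanishes on three hyperplanes of $\Pi_p$. These are distinct, since no three points of an oval are collinear. So the difference is zero.

The form $\tilde Q$ is uniquely determined by three of its restrictions, and hence is smooth in $(x,r)$. Writing out $Q(p)(w,w)=\tilde Q(w,w\cdot p)$, we find that, wherever $-r_0<u<0$,

$$u_{ij}=\sum_l\Gamma^l_{ij}u_l+\alpha\,u_iu_j+\beta_iu_j+\beta_ju_i+A_{ij},$$

where $\alpha,\beta_i,A_{ij}$ are smooth functions of $(x,u)$.

Solve $\Phi_{rr}=-\alpha\Phi_r$ for $\Phi(x,r)$, with $\Phi=0$ and $\Phi_r=1$ at $r=-r_0/2$. Then $\Phi_r>0$. The substitution $v=\Phi(x,u)$ removes the quadratic term, and we obtain

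$$v_{ij}=F_{ij}(x,v,\nabla v),\qquad F_{ij}(x,v,p)=\sum_l\Gamma^l_{ij}p_l+\beta_ip_j+\beta_jp_i+A_{ij},\tag{11}$$

with new functions $\beta_i,A_{ij}$ of $(x,v)$. At a given $(x,v)$, the gradients of the solutions $v(\cdot,\theta)$ fill the oval $\nabla_x\Phi+\Phi_r\Sigma(x,r)$.

**Step 3: integration.** The following computation is of the kind used in the classical test for projective flatness (Eisenhart (1927)). Put

$$D_k=\partial_{x_k}+p_k\partial_v+\sum_lF_{kl}\,\partial_{p_l},\qquad R_{ijk}=D_kF_{ij}-D_jF_{ik}.$$

By the symmetry of third derivatives, $R_{ijk}(x,v,\cdot)$ vanishes on that oval. It is a polynomial of degree at most two in $p$, with quadratic part

$$p_i\,(p_k\,\partial_v\beta_j-p_j\,\partial_v\beta_k).$$

It is therefore affine on every line along which $p_i$ is constant. Such a line passes through each point inside the oval, and meets the oval twice. Hence $R_{ijk}$ vanishes on an open set, and so identically in $p$.

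Taking $k\ne j$, we first get $\partial_v\beta_j=0$. The coefficient of $p_k$ in $R_{ijk}$ is then $\partial_vA_{ij}$ plus a function of $x$ alone. So $A_{ij}$ is affine in $v$. Thus (11) is an inhomogeneous linear system with smooth coefficients on $B$, and its integrability conditions hold for all $(v,p)$.

By the Frobenius theorem, its solutions on $B$ are the functions $v_0(x)+\tau(x)\cdot\eta$ with $\eta\in\mathbb R^{n+1}$, where the vectors $\tau,\partial_1\tau,\dots,\partial_n\tau$ are everywhere independent. Every solution on a connected open subset is the restriction of one of these.

Choose a ball $W\subset B$ about $\theta_0$ with $u>-r_0$ on $W\times W$. For $\theta\in W$ the set $W\setminus\{\theta\}$ is connected, so

$$\Phi(x,u(x,\theta))=v_0(x)+\tau(x)\cdot\eta(\theta),\qquad x,\theta\in W,\quad x\ne\theta.\tag{12}$$

For fixed $x\neq\theta$, the vector $\eta(\theta)$ is a diffeomorphic image of $(u,\nabla_xu)$. Since $\theta\mapsto\nabla_xu$ is a local diffeomorphism, $\eta$ is a smooth immersion.

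By (12) and continuity, $\tau(x)\cdot\eta$ is largest at $\theta=x$. Hence $\tau(x)\cdot\partial_j\eta(x)=0$, and differentiation gives

$$\tau\cdot\partial_i\partial_j\eta=-\partial_i\tau\cdot\partial_j\eta.$$

This matrix is negative semidefinite. It is also non-singular, because a tangent vector orthogonal to $\tau$ and to all $\partial_i\tau$ must vanish. So $\eta$ is a lifting, and by (12) it represents every $x\in W$. Finally, differentiating (12) in $x$ shows that $\nabla_xu$ is affine in $\eta$ when $x$ and $u$ are fixed. **Q.E.D.**
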